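# From Prediction Gaps to Small Anomalies for Additive Theories

Claude

*Autonomous unpublished manuscript*

**Abstract**

If an algorithm predicts better than an economic theory, must some small collection of menus refute the theory? We show that the answer is yes when the theory is additive across attributes and the attributes of a menu are drawn independently. A prediction gap of $\varepsilon$ then implies an anomaly with $\mathrm{poly}(1/\varepsilon)$ menus, however many attributes there are and whatever values they take. This holds for an individual's modal choices and for the choice frequencies of an arbitrarily heterogeneous population. A random design finds refuting menus, given a predictor whose average error is polynomially small in $\varepsilon$. For modal choices over uniformly distributed binary attributes, we prove that a power of $\log(1/\varepsilon)$ menus suffices. For modal choices, both bounds are best possible up to their exponents. It follows that the cancellation axioms of measurement theory, which cannot be reduced to a finite list, converge at a uniform rate. In particular, a comparative probability order with no cancellation failure on $K$ or fewer comparisons has its strict rankings reproduced by a probability measure, outside an $O(\exp(-K^c))$ fraction of pairs of events, on every finite state space.

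## 1 Introduction

An anomaly is useful because it is small. A few choices that no version of a theory can reproduce may be read, replicated and argued over. A large dataset on which the theory predicts badly can only be summarized. This paper asks when the second kind of evidence guarantees the first.

Subjective probability shows the difficulty. De Finetti asked whether a few natural axioms on a ranking of events imply that it comes from a probability measure. Kraft, Pratt and Seidenberg (1959) found a ranking on five states that obeys these axioms and, up to relabeling, contains the comparisons in Table 1. Each state appears equally often in the two columns, so no measure reproduces all four. On $n$ states, the smallest such refutation may need $n-1$ comparisons (Fishburn, 1996, 1997). A theory can therefore be false and have no small anomaly.

| More likely | Less likely |
|---|---|
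| {4} | {1, 3} |
| {2, 3} | {1, 4} |
| {1, 5} | {3, 4} |
| {1, 3, 4} | {2, 5} |

Table 1: An anomaly for subjective probability.

Mullainathan and Rambachan (2023) define an anomaly as a minimal dataset that is incompatible with a theory, and propose extracting anomalies from predictive algorithms. Their analysis leaves three questions open. It does not bound the size of the anomalies that a superior predictor implies. Its statistical guarantee requires the predictor to be accurate at every menu. And its adversarial search is only shown to reach an approximate stationary point.

We answer these questions for additive theories when menus have independent attributes. The utility of each attribute is unrestricted, and true behavior need not be continuous, monotone or transitive.

Our first result, Theorem 3.1, concerns a random design that cuts a few menus into bundles of attributes and recombines the pieces. On $m$ such menus, the theory's best loss is within $O(m^{-c})$ of its best population loss in expectation, with absolute constants. A prediction gap of $\varepsilon$ thus yields an anomaly of size $\mathrm{poly}(1/\varepsilon)$, although the theory may have infinitely many parameters.

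Our second result, Theorem 4.1, is exponentially stronger for modal choices over uniform binary attributes. There the anomaly has size polylogarithmic in $1/\varepsilon$. The result follows from an exact form of Carathéodory's theorem on the discrete cube, in which a power of the logarithm of a density bound replaces the dimension. As an application, rankings of events that have only large anomalies are very close to probability measures.

Several literatures are related. Scott (1964) characterized additive representations on finite sets by an infinite list of cancellation axioms. Debreu (1960) obtained a finite list by assuming a continuous ordering on a connected domain. We drop these assumptions and bound the error from truncating Scott's list. Our gaps are in the spirit of the completeness measure of Fudenberg et al. (2022).

The closest mathematical work is on testing halfspaces. Matulef et al. (2010) test them with $\mathrm{poly}(1/\varepsilon)$ queries under the uniform and Gaussian distributions. Their test has two-sided error and need not return a refuting dataset. De, Mossel and Neeman (2021) obtain dimension-free tolerant tests in Gaussian space. Without distributional assumptions, a refutation can be found from $O(n/\varepsilon)$ samples (Chen et al., 2026), and nearly $n$ queries are necessary (Chen and Patel, 2022). Subsampling theorems for constraint systems use samples that grow with the arity, which here is the number of attributes (Alon et al., 2003; Bernasconi et al., 2026). The dimension-free Carathéodory theorems of Adiprasito et al. (2020) give approximate convex combinations, whereas an anomaly requires an exact one. Hua, Song and Tudose (2026) prove an exact dimension-free convexity theorem of a different kind, for sums of large Gaussian sets.

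Our proofs borrow random grouping of variables from junta testing (Fischer et al., 2004), the replacement method for functions of low influence (Mossel, O'Donnell and Oleszkiewicz, 2010), sparse sketches (Clarkson and Woodruff, 2013), and a change of density in the manner of Lewis (1978). The binary case also uses a theorem of De et al. (2014), stated in the Appendix.

## 2 A Model of Additive Theories

### 2.1 Menus and theories

A menu is a vector $x\in\mathcal X=Z_1\times\dots\times Z_n$, where each $Z_i$ is a standard Borel space. We call $i$ an *attribute* and $x_i$ its *level*. A measurable function $f^*:\mathcal X\to[0,1]$ gives the true probability that the first of two options is chosen. An *additive index* is a function $U(x)=\sum_i u_i(x_i)$ with measurable real $u_i$. Throughout, $C$ and $c$ denote positive absolute constants that may change between uses.

**Definition 2.1.** We study two classes of allowable functions.

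i. The *modal theory* allows $f$ if some additive index is positive wherever $f>1/2$ and negative wherever $f<1/2$.

ii. The *mixture theory* allows every convex combination of functions $\mathbf 1\{U>0\}$ with $U$ additive.

The modal theory permits any noise that preserves the more likely choice, and places no restriction on toss-ups. The mixture theory describes a population with arbitrary additive tastes. Allowing infinite mixtures would change neither its compatible datasets nor its gap below.

**Example: multi-attribute choice.** A menu lists the characteristics of two products. Logit, probit and random-coefficient models with additively separable utility are mixtures of additive rules. ▲

**Example: choice under uncertainty.** A menu lists the payoffs of two acts in each state. The difference in expected utility is an additive index, even when utility depends on the state. With two possible payoffs, acts are bets on events and attributes are binary. ▲

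### 2.2 Prediction gaps and anomalies

Following Mullainathan and Rambachan (2023), a finite dataset of menus and choice probabilities is *incompatible* if no allowable function reproduces it. It is an *anomaly* if, in addition, all its proper subsets are compatible. Every incompatible dataset contains an anomaly. Unless we say otherwise, outcomes are given by $f^*$.

**Definition 2.2.** The *prediction gaps* under a distribution $P$ of menus are
$$\Delta^{\rm mod}(P)=\inf_U \mathbb E_P\big[(2f^*-1)_+-(2f^*-1)\mathbf 1\{U>0\}\big],\qquad \Delta^{\rm mix}(P)=\inf_f\mathbb E_P|f^*-f|,$$
where $f$ ranges over the mixture theory. We write $\Delta$ for either gap.

The modal gap is the amount by which the best additive rule mispredicts choices more often than the best unrestricted rule. If an algorithm's error rate is $\varepsilon$ below that of every additive rule, then $\Delta^{\rm mod}\ge\varepsilon$. For both theories, a dataset is incompatible exactly when the gap under its empirical distribution is positive.

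We take $P$ to be a product distribution. If data come from a distribution $Q\le\kappa P$, then $\Delta(P)\ge\Delta(Q)/\kappa$, so our existence results still apply.

## 3 A Crossover Design for Anomalies

### 3.1 The design and its guarantee

Independent draws from $P$ need not reveal anything. If one attribute is continuously distributed, its levels never repeat, and both theories fit every sample perfectly. A useful design must reuse levels.

**Definition 3.1.** For an integer $r\ge2$, let $q=r^5$ and $m=r^7$. The *crossover design* is drawn as follows.

1. Draw parent menus $\xi^1,\dots,\xi^q$ independently from $P$.
2. Assign each attribute $i$ to an independent, uniformly random bundle $h(i)\in[r]$.
3. For $s\in[q]^r$, let $x(s)$ take the attributes in bundle $b$ from parent $\xi^{s_b}$.
4. Output $x(s^1),\dots,x(s^m)$ for independent, uniform $s^1,\dots,s^m$.

Each output menu has distribution $P$. Let $P_m$ be the empirical distribution of the output.

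**Theorem 3.1.** *For either theory, every product distribution $P$ and every $f^*$,*
$$\mathbb E\,|\Delta(P_m)-\Delta(P)|\le Cm^{-1/574}.$$
*In particular, if $\Delta(P)\ge\varepsilon$, then a crossover design with $O(\varepsilon^{-574})$ menus contains an anomaly with probability at least $0.9$.*

The exponent is not optimized and does not give practical sample sizes. The content of the theorem is that the bound is polynomial and does not depend on $n$, the sets $Z_i$, $P$ or $f^*$.

The proof is in Appendix A. Its main step shows that the theory gains little if we allow it arbitrary interactions within each random bundle. Given such an enlarged index, we rebuild it one bundle at a time. Influential levels seldom share a bundle, so their effects can be copied exactly, however large they are. The other levels matter only through a linear term. Once only $r$ bundles remain, a standard sampling argument reduces each to $q$ levels.

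### 3.2 Generating anomalies from a predictive algorithm

Let $\hat f:\mathcal X\to[0,1]$ be a predictor, estimated independently of the design. Call a set of menus *robust* if every assignment of outcomes within $\varepsilon/8$ of $\hat f$ makes it incompatible. Our procedure draws a crossover design and returns a minimal robust subset, if there is one.

**Proposition 3.2.** *Suppose $P$ is a product distribution and $\Delta(P)\ge\varepsilon$. With probability at least*
$$1-\frac{Cm^{-1/574}+8m\,\mathbb E_P|\hat f-f^*|}{\varepsilon},$$
*the procedure returns menus whose true outcomes are incompatible with the theory. For the modal theory, they form an anomaly.*

The predictor thus needs only a small average error. For the modal theory, the minimal subset can be found by linear programming. We do not claim that this step is efficient for the mixture theory.

## 4 Binary Attributes and Polylogarithmic Anomalies

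### 4.1 An exact Carathéodory theorem

With binary attributes, even a very small gap forces a small anomaly.

**Theorem 4.1.** *Let $P$ be uniform on $\{-1,1\}^n$. If $\Delta^{\rm mod}(P)\ge\varepsilon>0$, then the modal theory has an anomaly with at most $C\log^C(2/\varepsilon)$ menus.*

We derive this from a geometric statement.

**Proposition 4.2.** *Let $\mu$ be a distribution on $\{-1,1\}^n$ with mean zero and density at most $1/\varepsilon$ relative to the uniform distribution. Then the origin is a convex combination of at most $C\log^C(2/\varepsilon)$ points in the support of $\mu$.*

The proof restricts $\mu$ to a random subspace of polylogarithmic dimension and applies Carathéodory's theorem there. The obstacle is that $\mu$ may be very thin in some directions, so that a slight sampling error moves the origin outside its convex hull. We show that there are few such directions. After a change of density, the error in each is small relative to the width of $\mu$ in that direction.

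### 4.2 Limits of the results

The form of each bound is necessary, and independence cannot simply be dropped.

**Proposition 4.3.** *For the modal theory:*

*i. With $n\ge2$ uniform binary attributes, some $f^*$ has gap $\varepsilon=2^{-n}$ and no anomaly with fewer than $\log_2(1/\varepsilon)+2$ menus.*

*ii. With two independent attributes, each uniform on $t\ge2$ levels, some $f^*$ has gap $\varepsilon=t^{-2}$ and no anomaly with fewer than $2\varepsilon^{-1/2}$ menus.*

*iii. For every $K$, some $f^*$ and some non-product distribution on two attributes have gap at least $1/3$ and no anomaly with at most $K$ menus.*

## 5 Application to Cancellation Axioms

Now let $\mathcal X$ be a set of alternatives and $\succ$ an asymmetric measurable relation on it. A *cancellation failure* is a nonempty list of comparisons $x^j\succ y^j$ with positive weights, such that each level of each attribute has the same total weight among the $x^j$ as among the $y^j$. Table 1 is an example.

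A *comparative probability order* is a complete, transitive ranking of the subsets of $[n]$. It ranks every event weakly above the empty set, and adding a common disjoint event to both sides does not change a comparison. We identify events with binary vectors.

**Corollary 5.1.** *Suppose $\succ$ has no cancellation failure with at most $K$ comparisons. Draw $x$ and $y$ independently from a product distribution $P$.*

*i. Some additive $U$ satisfies $\Pr\big(x\succ y,\ U(x)\le U(y)\big)\le CK^{-1/574}$.*

*ii. If $P$ is uniform on binary vectors, the bound improves to $C\exp(-K^c)$. If $\succ$ is also the strict part of a comparative probability order, $U$ can be taken to be a probability measure.*

No finite part of Scott's list implies additivity, but its first $K$ axioms imply additivity up to an error that depends on $K$ alone. Fishburn's examples show that the error in part (ii) cannot fall faster than exponentially in $K$.

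## 6 Conclusion

For additive theories with independent attributes, predictive failure and small anomalies are two forms of the same evidence. The size of the smallest anomaly is bounded in terms of the prediction gap alone.

Our results do not cover gaps that arise only from further restrictions, such as a common utility function across states. Nor do they cover non-additive theories such as cumulative prospect theory. The best exponents are also open. In particular, we do not know whether $O(\log(2/\varepsilon))$ points suffice in Proposition 4.2.

## Appendix A: Omitted Proofs

### Proof of Theorem 3.1

For measurable $F:\mathcal X\to[-1,1]$, define
$$V(F)=\sup_U\mathbb E_P[F\,\mathbf 1\{U>0\}].$$
We use three variants.

- $V_m(F)$ replaces $P$ with $P_m$.
- $V_h(F)$ allows all indices $\sum_b w_b(x_b)$, where $x_b$ collects the attributes in bundle $b$.
- $V_{\rm grid}(F)$ is the value of $s\mapsto F(x(s))$ under the uniform distribution on $[q]^r$, with indices $\sum_b w_b(s_b)$.

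We use the orthogonal Hoeffding decomposition $F=\sum_{S\subseteq[n]}F_S$ (O'Donnell, 2014, Chapter 8). We also use the inequality of Esseen (1968): for independent real $Y_b$ with independent copies $Y_b'$,
$$\sup_t\Pr\Big(t\le\sum_bY_b\le t+1\Big)\le C\Big(\sum_b\mathbb E\min\{(Y_b-Y_b')^2,1\}\Big)^{-1/2}.\tag{1}$$

**Lemma A.1.** *If the $Z_i$ are finite, then $\mathbb E_hV_h(F)\le V(F)+Cr^{-1/82}$.*

*Proof.* Discard levels of probability zero. Put $M=r^{1/41}$, which we may assume is at least 2. Let $\rho=1-M^{-2}$ and $\bar F=\sum_S\rho^{|S|}F_S$.

The function $\bar F$ averages $F$ over resampling each attribute with probability $M^{-2}$, so $|\bar F|\le1$. This averaging operator is self-adjoint, and an additive index remains additive when some attributes are replaced by constants. Hence $V(\bar F)\le V(F)$. Also,
$$\sum_S|S|\,\|\bar F_S\|_2^2\le M^2,\qquad\sum_S|S|^2\|\bar F_S\|_2^2\le M^4.\tag{2}$$

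Fix $h$ and an index $W=\sum_bw_b(x_b)$. Call an error *negligible* if it is bounded, uniformly in $W$, by a function of $h$ with expectation $O(M^{-1/2})$.

*Step 1: smoothing.* Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let $N(W)$ be the sum on the right of (1) for $Y_b=w_b(x_b)$.

If a positive multiple of $W$ has $N=M$, replace $W$ by it. Otherwise, by continuity, all positive multiples have $N<M$, and we choose one with no values in $(0,1)$. In both cases $N(W)\le M$, and replacing $\mathbf 1\{W>0\}$ by $\psi(W)$ has negligible cost, by (1) in the first case.

Subtract from each $w_b$ a suitable one of its values, and keep the total as a constant $w_0$. We may then assume $\sum_b\mathbb Ea_b^2\le M$, where $a_b$ is $w_b$ clipped to $[-1,1]$.

Let $T_h$ resample each *bundle* with probability $M^{-2}$. The total influence of the bundles on $\psi(W)$ is at most $CN(W)$. Since $(1-\rho^k)^2\le kM^{-2}$,
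$$\|\psi(W)-T_h\psi(W)\|_2^2\le C/M.$$
Moreover, $T_hF=\sum_S\rho^{|h(S)|}F_S$. Put $k=\lceil M^3\rceil$. Considering collisions under $h$ among the first $\min\{k,|S|\}$ elements of each $S$ gives
$$\mathbb E_h\|T_hF-\bar F\|_2^2\le k^2/r+\rho^{2k}\le C/M.$$
Since $T_h$ is self-adjoint, $\mathbb E[F\mathbf 1\{W>0\}]$ and $\mathbb E[\bar F\psi(W)]$ differ negligibly.

*Step 2: heavy and light levels.* Let $\tau=M^{-9}$ and
$$\iota_i(z)=\mathbb E\Big[\Big(\sum_{S\ni i}\bar F_S\Big)^2\,\Big|\,x_i=z\Big].$$
Call level $z$ of attribute $i$ *heavy* if $\iota_i(z)>\tau^2$ and *light* otherwise. By (2),
$$\sum_i\Pr(x_i\text{ is heavy})\le M^{20}.\tag{3}$$

Let $y_i=x_i$ if $x_i$ is heavy, and $y_i=*$ otherwise. Draw $\omega_i$ independently from $P_i$ conditioned on being light, choosing any level if none is light. Put $\tilde x_i=x_i$ if $x_i$ is heavy, and $\tilde x_i=\omega_i$ otherwise. Given $y$, the menus $x$ and $\tilde x$ are independent and identically distributed.

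For each bundle, write $\bar F=A_b+K_b+D_b+H_b$. Here $A_b$, $K_b+D_b$ and $H_b$ collect the terms $\bar F_S$ for which $S$ has zero, one, and at least two elements in the bundle. The part $K_b$ is the conditional expectation of the middle group given $(y_b,x_{-b})$. Thus $\mathbb E[D_b\mid y_b,x_{-b}]=0$ and $|A_b|\le1$.

Write $|\cdot|_*$ for the $L^2$ norm over $x_{-b}$ with $x_b$ fixed, and put $\zeta^4=\sum_b\mathbb E|D_b|_*^4$. Then
$$\sum_b\mathbb E\big(|K_b|_*^2+|D_b|_*^2\big)\le M^2,\qquad\mathbb E_h\sum_b\|H_b\|_2^2\le M^4/r,\qquad\mathbb E_h\zeta^4\le10M^{-16}.\tag{4}$$

The first two bounds follow from (2). For the third, $D_b$ is a sum of independent centered vectors in $L^2(x_{-b})$, one for each attribute in the bundle. The vector for attribute $i$ vanishes at heavy levels and has norm at most $2\tau$ at light ones. Its mean squared norm is at most $v_i=\mathbb E[\iota_i(x_i)\mathbf 1\{x_i\text{ light}\}]$. Therefore
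$$\mathbb E|D_b|_*^4\le3\Big(\sum_{h(i)=b}v_i\Big)^2+4\tau^2\sum_{h(i)=b}v_i.$$
Since $v_i\le\tau^2$ and $\sum_iv_i\le M^2$, we get $\mathbb E_h\zeta^4\le7\tau^2M^2+3M^4/r$, as required.

*Step 3: replacing one bundle.* For $b=1,\dots,r$ in turn, we replace $w_b(x_b)$ by
$$w_b(\tilde x_b)+e_b,\qquad e_b=\ell_b(x_b)-\ell_b(\tilde x_b),$$
where $\ell_b$ is an additive function chosen as follows.

Drop the subscript $b$ from functions, and let a tilde denote evaluation at $\tilde x_b$. Let $Y$ be $w_0$ plus the current terms of the other bundles, and put $\Psi(t)=\psi(Y+t)$. The pair $(Y,x_{-b})$ is independent of $(x_b,\tilde x_b)$. Define
$$d(x_b)=\mathbb E[D\,\Psi'(0)\mid x_b].$$
This function is additive, has mean zero given $y_b$, and satisfies $|d|\le C|D|_*$.

If $\|d\|_2>M^{-2}\|a\|_2$, let $\ell$ be the orthogonal projection of $a$ onto the line spanned by $d$. Otherwise let $\ell=0$. In both cases,
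$$\langle a,\ell\rangle=\|\ell\|_2^2\le\|a\|_2^2,\qquad|\ell|\le CM^2|D|_*,\qquad|\langle d,a-\ell\rangle|\le M^{-2}\|a\|_2^2.\tag{5}$$

Because $\Psi$ and its first three derivatives are bounded by absolute constants,
$$\Psi(\tilde w+e)-\Psi(\tilde w)=\Psi'(0)e+\Psi''(0)(\tilde ae+e^2/2)+O\big(|e|(\tilde a^2+e^2)\big),\tag{6}$$
$$\Psi(\tilde w+e)-\Psi(\tilde w)=\Psi'(0)e+O\big(|e|(|\tilde a|+|e|)\big),\tag{7}$$
$$\Psi(w)=\Psi(0)+\Psi'(0)a+O(a^2).\tag{8}$$
These hold even when $|w|$ or $|\tilde w|$ exceeds 1, since the clipped value then has modulus 1.

The replacement changes the objective by $\mathbb E[\bar F\,(\Psi(\tilde w+e)-\Psi(w))]$. We treat the four parts of $\bar F$ separately.

- For $A$, exchangeability lets us replace $\Psi(w)$ by $\Psi(\tilde w)$. The two main terms of (6) then contribute nothing, because $\mathbb Ee=0$ and $\mathbb E[\tilde ae+e^2/2]=-\langle a,\ell\rangle+\|\ell\|_2^2=0$.
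- For $K$, we make the same replacement. The main term of (7) contributes nothing, because $\mathbb E[e\mid y_b]=0$.
- For $D$, conditional independence gives $\mathbb E[D\Psi(\tilde w)]=0$. The main terms of (7) and (8) contribute $\langle d,\ell\rangle-\langle d,a\rangle$.
- For $H$, the difference in $\Psi$ is $O(|a|+|\tilde a|+|e|)$, so the contribution is $O(\|H\|_2\|a\|_2)$.

Put $\sigma=|a|+|\tilde a|+|e|$. Collecting the remainders and using (5), the change has modulus at most
$$M^{-2}\|a\|_2^2+C\|H\|_2\|a\|_2+C\,\mathbb E\big[(|D|_*+|e|)\;\sigma\;(\sigma+|K|_*+|D|_*)\big].$$

*Step 4: summing the errors.* Sum over $b$. Apply Hölder's inequality with exponents $4,4,2$ to the last term, jointly in $b$ and the randomness. By (4) and (5), the total is at most
$$M^{-1}+C\Big(M\sum_b\|H_b\|_2^2\Big)^{1/2}+C\,(M^2\zeta)\,(M^{1/4}+M^2\zeta)\,M.$$
This is negligible by (4).

The final index is $w_0+\sum_b(w_b(\tilde x_b)+e_b)$. Fix $\omega$. Each $e_b$ is then additive in $x$. If at most one attribute of bundle $b$ is at a heavy level, then
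$$w_b(\tilde x_b)=w_b(\omega_b)+\sum_{h(i)=b}\big[w_b(\tilde x_i,\omega_{b\setminus i})-w_b(\omega_b)\big],$$
and the right side is additive in $x$. By (3), the probability that two heavy levels share a bundle has expectation at most $M^{40}/r=1/M$.

At negligible cost, the final index is thus an additive index $U_\omega$. Since $\psi(U_\omega)=\int\psi'(t)\mathbf 1\{U_\omega>t\}\,dt$, we have $\mathbb E[\bar F\psi(U_\omega)]\le V(\bar F)\le V(F)$. Finally, $M^{-1/2}=r^{-1/82}$. □

**Lemma A.2.** *If the $Z_i$ are finite, then $\mathbb E[V_{\rm grid}(F)\mid h]\le V_h(F)+Crq^{-1/4}$.*

*Proof.* Given $h$, the parents supply $q$ independent draws of each bundle, independently across bundles. Replace the bundles by their samples one at a time, conditioning on earlier samples.

For an index $W'$ on the other bundles, in their current form, let
$$\phi_{W'}(z)=\max_{t\in\mathbb R}\mathbb E\big[F(z,x_{-b})\mathbf 1\{W'>t\}\big].$$
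The value before the replacement is $\sup_{W'}\mathbb E\phi_{W'}$. The value after it is the supremum of the sample means of $\phi_{W'}$.

The sets $\{W'>t\}$ form a chain, so some $j+1$ of them approximate all the others to within probability $1/j$. Hence $\phi_{W'}$ is within $1/j$ of a maximum of $j+1$ functions $z\mapsto\langle F(z,\cdot),G\rangle$ with $\|G\|_2\le1$.

This linear class has Rademacher average at most $q^{-1/2}$. Rademacher averages are subadditive under pointwise maxima, by the contraction inequality and the identity $2\max(u,v)=u+v+|u-v|$. By symmetrization, the expected increase in value is at most $2(j+1)q^{-1/2}+2/j$. Take $j=\lceil q^{1/4}\rceil$ and sum over the bundles. □

The two lemmas give $\mathbb EV_{\rm grid}(F)\le V(F)+Cr^{-1/82}$ on finite spaces. The same bound holds on general spaces when $F$ depends only on a finite partition of each $Z_i$, because passing to the cells leaves $V_{\rm grid}$ unchanged and cannot increase $V$. Such functions are dense in $L^1(P)$, and both sides are 1-Lipschitz in that norm. So the bound holds for every $F$.

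Every additive $U$ induces an additive index on $[q]^r$, and the sets on which such indices are positive have VC dimension at most $rq$. The VC inequality gives
$$\mathbb EV_m(F)\le\mathbb EV_{\rm grid}(F)+C\sqrt{rq/m}\le V(F)+Cr^{-1/82}.$$

For the other direction, suppose $s$ and $s'$ agree in a fraction $\alpha$ of their entries. Then $x(s)$ and $x(s')$ take each attribute from the same parent independently with probability $\alpha$. For $|G|\le1$, the covariance of $G(x(s))$ and $G(x(s'))$ is therefore $\sum_{S\ne\emptyset}\alpha^{|S|}\|G_S\|_2^2\le\alpha$. Since $\mathbb E\alpha=1/q$,
$$\mathbb E\,|\mathbb E_{P_m}G-\mathbb E_PG|\le(1/q+1/m)^{1/2}.\tag{9}$$
Applying (9) to $F\mathbf 1\{U>0\}$ for nearly optimal $U$ bounds $\mathbb E(V(F)-V_m(F))_+$. Together with the previous display,
$$\mathbb E|V_m(F)-V(F)|\le Cr^{-1/82}=Cm^{-1/574}.\tag{10}$$

For the modal theory, $\Delta(P)=\mathbb E_PF_+-V(F)$ with $F=2f^*-1$, and likewise under $P_m$. So (9) and (10) give the bound.

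For the mixture theory, the Hahn–Banach theorem gives $F$ with $|F|\le1$ and $\Delta(P)=\mathbb E_P[Ff^*]-V(F)$. For every allowable $f$,
$$\mathbb E_{P_m}[Ff^*]-V_m(F)\le\Delta(P_m)\le\mathbb E_{P_m}|f^*-f|.$$
Take $f$ nearly optimal under $P$ and apply (9) and (10). The last claim of the theorem follows from Markov's inequality. □

### Proof of Proposition 3.2

By Theorem 3.1 and Markov's inequality, with the stated probability $\Delta(P_m)\ge3\varepsilon/4$ and $|\hat f-f^*|\le\varepsilon/8$ at every design menu. Any outcomes within $\varepsilon/8$ of $\hat f$ are then within $\varepsilon/4$ of $f^*$. Both gaps are 2-Lipschitz in the outcomes, so these outcomes have gap at least $\varepsilon/4$. The design is therefore robust, and the true outcomes are incompatible on each of its robust subsets.

For the modal theory, a menu with $|\hat f-1/2|\le\varepsilon/8$ can be assigned the unrestricted outcome $1/2$, so it belongs to no minimal robust set. On the remaining menus, all the outcomes under consideration give the true modal choice. There robustness is the same as true incompatibility, so a minimal robust set is an anomaly. □

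### Proof of Proposition 4.2

We use the following result.

**Theorem (De et al., 2014).** *Let $0<\alpha\le1/2$, let $\chi:\{-1,1\}^r\to\{-1,1\}$ be a linear threshold function, and let $\chi':\{-1,1\}^r\to[-1,1]$. For uniform $s$, suppose the vectors $(\mathbb E\chi,\mathbb E[\chi s])$ and $(\mathbb E\chi',\mathbb E[\chi's])$ are within Euclidean distance $\exp(-C\log^3(1/\alpha))$. Then $\mathbb E|\chi-\chi'|\le\alpha$.*

Let $\beta$ be this tolerance for $\alpha=\varepsilon/8$. Choose an integer $\Lambda=O(\log^3(2/\varepsilon))$, larger than a suitable absolute constant, with $e^\Lambda\ge2/(\varepsilon\beta^2)$. Write $a\lesssim b$ for $a\le\Lambda^Cb$. We will take $r=2\Lambda^{C_1}$, where the integer $C_1$ is chosen last and no exponent implicit in $\lesssim$ depends on it.

Let $g$ be the density of $\mu$. Unmarked expectations over a cube are uniform. We write $\|\cdot\|_F$ for the Frobenius norm and $\operatorname{off}(\cdot)$ for the off-diagonal part of a matrix.

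Two standard estimates are needed. First, if $\|F\|_1\lesssim1$ and $\|F\|_2\lesssim e^\Lambda$, the Fourier coefficients of $F$ satisfy
$$\sum_I\Lambda^{-|I|}\hat F(I)^2\le\|F\|_{1+1/\Lambda}^2\lesssim1.\tag{11}$$
This is the hypercontractive inequality (O'Donnell, 2014, Chapters 9–10), followed by interpolation between $L^1$ and $L^2$. Second, on any cube, if $0\le G\le e^\Lambda$ and $\mathbb EG\le2$, then Hoeffding's tail bound gives
$$\mathbb E[G\,\langle u,x\rangle^4]\lesssim\|u\|^4.\tag{12}$$

*Step 1: a change of density.* By (11), $\|\mathbb E_\mu xx^\top-I\|_F\lesssim1$. So for some $d\lesssim1$, every $d$-dimensional subspace contains a unit vector $u$ with $\mathbb E_\mu\langle u,x\rangle^2\ge1/2$. By (12) and Hölder's inequality, this vector has $\mathbb E_\mu|\langle u,x\rangle|\gtrsim1$. If $n<d$, Carathéodory's theorem finishes the proof, so assume $n\ge d$.

Consider the norm
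$$N(u)=\mathbb E_\mu|\langle u,x\rangle|+\beta\|u\|.$$
Choose $u_1,\dots,u_d$ in its unit ball to span the largest $d$-dimensional volume. Let $t_j$ be the distance from $u_j$ to the span of the others. A Euclidean unit vector in their span has $N\le\sum_j1/t_j$, so $\min_jt_j\lesssim1$.

Suppose $N(u)\le1$, and write $u=\sum_ja_ju_j+u'$ with $u'$ orthogonal to every $u_j$. Substituting $u$ for $u_j$ cannot increase the volume, so $a_j^2t_j^2+\|u'\|^2\le t_j^2$. Hence $|a_j|\le1$ for all $j$, and $\|u'\|\lesssim1$.

Define
$$\lambda(x)=\Big(1+\sum_j|\langle u_j,x\rangle|\Big)^{-1},\qquad B=\mathbb E_\mu[\lambda\,xx^\top].$$
Then $\mathbb E_\mu[1/\lambda]\le1+d$. When $N(u)\le1$ we have $|\langle u,x\rangle|\le1/\lambda+|\langle u',x\rangle|$. By (12) and homogeneity, followed by the Cauchy–Schwarz inequality, every $u$ satisfies
$$\mathbb E_\mu[\lambda^3\langle u,x\rangle^4]\lesssim N(u)^4\lesssim\big(u^\top Bu+\beta^2\|u\|^2\big)^2.\tag{13}$$

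Let $\bar\lambda=\mathbb E_\mu\lambda\in[1/(1+d),1]$ and write $B=\bar\lambda(I+\Gamma)$. The matrix $\Gamma$ has zero diagonal, and $\|\Gamma\|_F\lesssim1$ by (11).

Let $T$ be spanned by the eigenvectors of $\Gamma$ whose eigenvalues exceed $1/20$ in modulus. Then $\dim T\lesssim1$ and $BT\subseteq T$. Split $\Gamma=\Gamma_T+\Gamma_\perp$ accordingly, so that $\|\Gamma_\perp\|_{\rm op}\le1/20$. Take an orthogonal eigenbasis $v_j$ of $T$ with $v_j^\top Bv_j+\beta^2\|v_j\|^2=1$, and put $L_j(x)=\langle v_j,x\rangle$.

*Step 2: a random restriction.* Draw independent uniform signs $z_i$ and bundles $h(i)\in[r]$. Let $R$ be the $r\times n$ matrix with entries $R_{bi}=z_i\mathbf 1\{h(i)=b\}$. It maps $s\in\{-1,1\}^r$ to $R^\top s\in\{-1,1\}^n$. Under $\mathbb E_s$, which averages over uniform $s$, functions of $x$ are evaluated at $R^\top s$.

**Lemma A.3.** *If $\|F\|_1\lesssim1$ and $\|F\|_2\lesssim e^\Lambda$, then each of*
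$$\mathbb E_sF-\mathbb EF,\qquad\mathbb E_s[Fs]-R\,\mathbb E[Fx],\qquad\operatorname{off}\big(\mathbb E_s[Fss^\top]-R\operatorname{off}(\mathbb E[Fxx^\top])R^\top\big)$$
*has expected squared Euclidean or Frobenius norm $\lesssim1/r$.*

*Proof.* The monomial $x^I$ restricts to $z^Is^{J}$, where $J$ is the set of bundles containing an odd number of elements of $I$. For $j=0,1,2$ respectively, the displayed errors collect the terms with $|J|=j<|I|$. The $z^I$ are orthonormal, so the expected squared norm is at most $2\sum_{|I|>j}\hat F(I)^2p_{|I|}$, where $p_k=\Pr(|J|=j)$ when $|I|=k$.

If $|J|=j$, at least $t=(k-j)/2\ge1$ elements of $I$ fall in a bundle used by an earlier element. So $p_k\le2^k(k/r)^t$. For $k\le\Lambda$ this gives
$$\Lambda^kp_k\le(2\Lambda)^j(4\Lambda^3/r)^t\lesssim1/r,$$
and (11) bounds the contribution of these terms.

For $k>\Lambda$, let $\bar s$ be the mean of $r$ uniform signs. A given $J$ has probability $\mathbb E[s^J\bar s^k]\le\mathbb E|\bar s|^\Lambda\le(\Lambda/r)^{\Lambda/2}$. Thus $p_k\le r^2(\Lambda/r)^{\Lambda/2}\le e^{-2\Lambda}/r$, and Parseval's identity bounds the remaining terms. □

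We also need to control $R\Gamma R^\top$. For any matrix $Y$ with $n$ rows, expanding in the signs gives
$$\mathbb E\|RY\|_F^2=\|Y\|_F^2,\qquad\mathbb E\|Y^\top(R^\top R-I)Y\|_F^2\le2\|Y\|_F^4/r.\tag{14}$$
Consequently $\mathbb E(\|RY\|_{\rm op}-\|Y\|_{\rm op})_+\le2\|Y\|_Fr^{-1/4}$.

Let $\Pi$ project onto a uniformly random half of the $r$ coordinates. Every $r\times r$ matrix $G$ satisfies $\operatorname{off}(G)=\frac{4(r-1)}r\mathbb E_\Pi[\Pi G(I-\Pi)]$. Given which attributes fall in each half, the two halves of $R$ are independent matrices of the same kind with $r/2$ rows. Applying (14) to each in turn gives
$$\mathbb E\big(\|\operatorname{off}(R\Gamma_\perp R^\top)\|_{\rm op}-\tfrac15\big)_+\lesssim r^{-1/4}.\tag{15}$$

Next let $\gamma_i=(\Gamma_T)_{ii}=-(\Gamma_\perp)_{ii}$, so that $|\gamma_i|\le1/20$ and $\sum_i|\gamma_i|\lesssim1$. With sums over attributes in bundle $b$, the $b$th diagonal entry of $R\Gamma_TR^\top$ is
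$$\sum_i\gamma_i+\sum_{i\ne i'}z_iz_{i'}(\Gamma_T)_{ii'}.$$
The first sum has modulus at most $1/20+(\sum_{i\ne i'}|\gamma_i\gamma_{i'}|)^{1/2}$. Summed over $b$, both the quantity under this root and the square of the second sum have expectation $\lesssim1/r$. Hence
$$\mathbb E\big(\max_b|(R\Gamma_TR^\top)_{bb}|-\tfrac1{20}\big)_+\lesssim r^{-1/2}.\tag{16}$$

Lemma A.3 applies to $g$, $gL_j$, $g\lambda$, $g\lambda L_j$ and $g\lambda L_jL_l$. Their $L^1$ norms are $\lesssim1$ by (13) and the normalization of the $v_j$. Their $L^2$ norms are at most $e^\Lambda$, since $g\le1/\varepsilon$ and $\|v_j\|\le1/\beta$.

Put $\delta=r^{-1/8}$. By Markov's inequality, for large $C_1$ we can fix $R$ with the following properties.

- All errors in Lemma A.3 for these functions, and the excesses in (15) and (16), are at most $\delta$.
- $\|Ru\|\ge\|u\|/2$ on $T$. This follows from (14) for an orthonormal basis of $T$.
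- $\sum_j\mathbb E_s[g\lambda^3L_j^4]\lesssim1$. This follows from (13), because $R^\top s$ is uniform for each $s$.

*Step 3: restoring the mean.* Let $w\in\mathbb R^r$ be nonzero and put $W(s)=\langle w,s\rangle$. Write $w=Ru+w'$, where $u=\sum_ja_jv_j\in T$ and $w'\perp RT$. Scale $w$ so that $\sum_ja_j^2+\|w'\|^2=1$. Then $W=\sum_ja_jL_j+\langle w',s\rangle$. Since $\mu$ has mean zero,
$$|\mathbb E_s[gW]|\lesssim\delta.\tag{17}$$

Because $\Gamma_TR^\top w'=0$, the bounds from (15) and (16) give
$$w'^\top\operatorname{off}(R\Gamma R^\top)w'\ge-\|w'\|^2/3.$$
Also $\langle RBu,w'\rangle=0$, because $Bu\in T$. Expanding $W^2$ therefore shows that $\mathbb E_s[g\lambda W^2]$ is at least $u^\top Bu+\frac23\bar\lambda\|w'\|^2$, up to an error $\lesssim\delta$. Since $\|w\|\ge\|u\|/2$, for large $C_1$ we obtain
$$\mathbb E_s[g\lambda W^2]+4\beta^2\|w\|^2\ge\bar\lambda/2.$$

Our choice of $R$ and (12) give $\mathbb E_s[g\lambda^3W^4]\lesssim1$. By Hölder's inequality,
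$$\mathbb E_s[g\lambda W^2]\le\big(\mathbb E_s[g|W|]\big)^{2/3}\big(\mathbb E_s[g\lambda^3W^4]\big)^{1/3}.$$
It follows that $\mathbb E_s[g|W|]+\beta\|w\|\gtrsim1$. Comparing with (17), for large $C_1$ we have
$$|\mathbb E_s[gW]|\le\tfrac12\mathbb E_s[g|W|]+\beta\|w\|.$$
By homogeneity, this holds for all $w$.

The right side is the support function of the compact convex set
$$\{\mathbb E_s[g\,\theta(s)\,s]+e:\ |\theta|\le1/2,\ \|e\|\le\beta\}.$$
This set therefore contains $-\mathbb E_s[gs]$. For the corresponding $\theta$, the function $g'(s)=g(R^\top s)(1+\theta(s))$ satisfies
$$0\le g'\le2/\varepsilon,\qquad\mathbb E_sg'\ge1/4,\qquad\|\mathbb E_s[g's]\|\le\beta.$$

*Step 4: exactness.* Suppose the origin is not in the convex hull of the support of $g'$. Then some linear function is positive on that support and, after a small perturbation, nonzero on the whole cube. Let $\chi$ be its sign, and put
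$$\chi'(s)=\chi(s)-\tfrac\varepsilon2\big(g'(s)-g'(-s)\big).$$
Then $|\chi'|\le1$, $\mathbb E\chi'=\mathbb E\chi$ and $\|\mathbb E[(\chi-\chi')s]\|\le\beta$. But $\mathbb E|\chi-\chi'|=\varepsilon\,\mathbb Eg'\ge\varepsilon/4$, which contradicts the theorem of De et al.

By Carathéodory's theorem, some convex combination of at most $r+1$ points in the support of $g'$ equals zero. Their images under $R^\top$ lie in the support of $\mu$ and satisfy the same relation. □

### Proof of Theorem 4.1

In $\{-1,1\}^{n+1}$, let
$$A=\{(1,x):f^*(x)>1/2\}\cup\{(-1,-x):f^*(x)<1/2\}.$$
On the cube, additive indices are exactly the affine functions. The gap assumption therefore implies that $A\cap\{\langle u,\cdot\rangle\le0\}$ has uniform measure at least $\varepsilon/2$ for every $u$.

Consider the distributions on $A$ with density at most $2/\varepsilon$. Their means form a compact convex set. No $u$ is strictly positive on this set, because the uniform distribution on $A\cap\{\langle u,\cdot\rangle\le0\}$ is one of the distributions. Hence one of them has mean zero.

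Proposition 4.2 gives at most $C\log^C(2/\varepsilon)$ points of $A$ whose convex hull contains the origin. No linear function is positive on all of them, so the corresponding menus are incompatible. □

### Proof of Proposition 4.3

In each example, $f^*=1/2$ wherever it is not specified.

(i) On $\{0,1\}^n$, let $f^*=1$ at the unit vectors $e_i$, and let $f^*=0$ at $\mathbf 0$ and $\mathbf 1$. Up to scale, the only affine relation among these $n+2$ points is $\sum_ie_i=\mathbf 1+(n-1)\mathbf 0$. It makes them incompatible, and every proper subset is affinely independent and hence compatible. The gap is $2^{-n}$.

(ii) With levels taken modulo $t$, let $f^*(z,z)=1$ and $f^*(z,z+1)=0$. These menus form a cycle of length $2t$ in the bipartite graph of levels. Every additive index has the same sum over the two groups, so they are incompatible. Every proper subset is a forest, on which an additive index can take arbitrary values. The gap is $t^{-2}$.

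(iii) The standard random construction gives, for large $t$, a bipartite graph on $t+t$ vertices with girth greater than $K$ and at least $t^{1+\eta}$ edges, where $\eta>0$ depends on $K$. Let $P$ be uniform on its edges, and label them independently with fair zeros and ones. An additive rule is determined by the weak ordering of $2t$ numbers, so there are at most $(2t)^{2t}$ rules. By Hoeffding's inequality and a union bound, some labeling makes every rule err on at least a third of the edges. Any $K$ edges form a forest and are compatible. □

### Proof of Corollary 5.1

Treat pairs $(x,y)$ as menus with $2n$ attributes. Let $f^*=1$ if $x\succ y$, $f^*=0$ if $y\succ x$, and $f^*=1/2$ otherwise. By Gordan's theorem, any $K$ strict comparisons are reproduced by some additive utility. So the modal theory has no anomaly with at most $K$ menus. Theorem 3.1 bounds its gap by $CK^{-1/574}$. In the uniform binary case, Theorem 4.1 bounds it by $C\exp(-K^c)$.

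After enlarging $C$, choose an index $W(x,y)=U_1(x)+U_2(y)$ whose loss is within the bound, and put $U=U_1-U_2$. Then $U(x)-U(y)=W(x,y)-W(y,x)$. If $x\succ y$, this difference is positive unless $W$ errs at $(x,y)$ or at $(y,x)$. The probability of that event is at most the loss of $W$, which proves both bounds.

For a comparative probability order, write $U(S)=\sum_{i\in S}p_i$, dropping the constant. Suppose $p_i<0$. Match each pair $(S,S')$ having $i\in S'\setminus S$ with the pair obtained by moving $i$ from $S'$ to $S$. If the first pair satisfies $\succ$, so does the second, yet the second has the smaller value of $U(S)-U(S')$. Replacing $p_i$ by $|p_i|$ exchanges these two values and leaves all unmatched pairs unchanged. It therefore cannot increase the number of errors.

Repeat this for every negative weight and normalize. If all weights are zero, every strict comparison is already counted as an error, and any probability measure will do. □
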